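# Bagging by Chance (on the Admissibility of Bagging)

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-bagging (Papakonstantinou, Xu, and Cao 2014) replaces random subsamples with subsamples of small overlap, and was proposed as a universal improvement on bagging. We determine how far such a guarantee extends beyond the mean square error. We consider all data-independent ways of choosing $m\ge2$ subsets of size $b$ from $N>b$ i.i.d. points, and all bounded, symmetric, possibly randomized learners. When predictions are averaged under a continuous loss, bagging can be universally improved exactly when, for some even $t$ with $2\le t\le m$, the $t$-th derivative of the loss is, up to sign, a nonzero Laplace transform of a positive measure. Square, exponential and log loss qualify. Absolute, Huber, hinge and logistic loss do not. For a majority vote of $m\ge3$ better-than-chance binary classifiers, a universal improvement exists exactly when $b<N/2$. Finally, a design that lowers the mean square error of some learner by a fraction $\gamma$ raises the absolute error of some learner by a fraction $\gamma^2/4$, whatever $N,m,b$ are.

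## Introduction

Bagging (Breiman 1996) trains predictors on random subsamples of one pool of data and combines them by averaging or voting. Papakonstantinou, Xu, and Cao (2014), henceforth PXC, proposed choosing the subsamples so that they intersect as little as possible. Their Theorem 2 states that this lowers the mean square error of every learner whose covariance increases with the intersection size. They announce an analog for classification and ask which bagging-like method is optimal.

The appeal of such a theorem is that one can adopt the design without knowing the learner. In the language of decision theory, it says that bagging is *inadmissible*. We ask for which measures of error this can be true, with any design at all.

**Toy example** Take a pool of $3n$ fair bits and three subsamples of size $2n$. Any two subsamples share at least $n$ points. Cutting the pool into thirds and omitting each third once attains this minimum for every pair. Consider a classifier that errs with probability $0.98$ if its training set contains an odd number of ones, and is correct otherwise. Its error is $0.49$. Three random subsamples have asymptotically independent parities, so the error of their vote tends to $3(0.49)^2-2(0.49)^3\approx0.485$ as $n$ grows. In the design the parities sum to zero, and with probability $3/4$ exactly two are odd. The vote then errs with probability $\frac34(0.98)^2\approx0.720$.

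We will see that no other design with these parameters is universally better than bagging either.

Earlier work on designed subsamples concerns mainly the variance and normal approximation of incomplete U-statistics (Blom 1976; Lee 1982; Miglioli and Awan 2025). The closest antecedent we know is by Goldstein, Rinott, and Scarsini (2011). They show by example that stratified Monte Carlo sampling, which never increases variance, can increase absolute error. They also recover dominance under all convex losses for restricted integrands. Their results concern one sampling scheme. Ours cover every design and characterize the losses.

Throughout, subsamples are sets of $b$ out of $N>b$ i.i.d. points, chosen independently of the data. Learners are bounded and symmetric, and may use a fresh random seed, as in a random forest. One design *beats* another if its expected loss is no larger for every learner and smaller for some learner.

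**Theorem 1 (informal statement).** *For an average of $m\ge2$ predictors under a continuous loss $\ell$, some design beats bagging if and only if $\ell^{(t)}$ or $-\ell^{(t)}$ is a nonzero positive mixture of exponentials, for some even $t$ with $2\le t\le m$.*

For the next theorem we restrict the comparison to classifiers that are right more often than wrong at the test instance.

**Theorem 2 (informal statement).** *For a majority vote of $m\ge3$ such binary classifiers, some design beats bagging if and only if $b<N/2$. Even then, it lowers no learner's error by more than $me^{-(m-2)b^2/N}$.*

The experiments of PXC use $b=N/2$, where bagging is therefore admissible for voting. Their classification theorem is deferred to a full version that we have not seen. Theorem 2 concerns the error of the vote itself, and does not conflict with a square-loss guarantee for the fraction of correct votes.

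The failure of dominance can be quantified uniformly in $N,m,b$.

**Theorem 3 (informal statement).** *If a design improves on the mean square error of bagging by a fraction $\gamma$ for some learner, then for some learner its absolute error is worse by a fraction $\gamma^2/4$.*

Our last theorem concerns the designs that PXC aim for.

**Theorem 4 (informal statement).** *Suppose that a design uses every point exactly $r\ge2$ times and that $\binom Nb\ge r^m$. If it beats bagging under a continuous loss on the real line, that loss is quadratic. It does not beat bagging under log loss.*

## Notation and terminology

Fix $N>b\ge1$ and $m\ge2$. The pool $Z_1,\dots,Z_N$ is i.i.d. A *block* is a $b$-subset $L$ of $[N]$, and $Z_L$ is the corresponding training set. A *design* is a distribution over tuples $(L_1,\dots,L_m)$ of blocks, independent of the pool. *Bagging*, $\mathfrak B$, draws the blocks independently and uniformly, as in PXC. When $mb\le N$, *ideal-bagging* uses disjoint blocks. A design is *balanced* if every index always lies in exactly $r=mb/N$ blocks.

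We fix a test instance and its target and drop both from the notation. A *loss* is a continuous function $\ell$ on an open interval $I$. A *learner* consists of a data distribution and a measurable function $\varphi(Z_L,\omega)$, symmetric in the training points, with values in a compact subset of $I$. With independent seeds $\omega_i$, the risk of a design $\mathfrak D$ is
$$R_\ell(\mathfrak D)=\mathbb E_{\mathfrak D}\,\ell(\bar\varphi),\qquad \bar\varphi=\frac1m\sum_i\varphi(Z_{L_i},\omega_i).$$
We say that $\mathfrak D$ is *no worse than* $\mathfrak D'$ if $R_\ell(\mathfrak D)\le R_\ell(\mathfrak D')$ for all learners. It *beats* $\mathfrak D'$ if the inequality is also strict for some learner.

A *Laplace transform* is a function $\int e^{\theta y}\mu(d\theta)$ that is finite on $I$, where $\mu$ is a nonnegative measure on $\mathbb R$. We write $\partial$ for differentiation, $\delta_z$ for a point mass, and $e_k$ for the $k$-th elementary symmetric polynomial. A *kernel* is a bounded symmetric function $F(Z_L)$ together with a data distribution.

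## Designs and their properties

### What a learner can detect

Two tuples of blocks have the same *type* if they agree after reordering the blocks and permuting $[N]$. A block of a tuple is *isolated* if it is disjoint from all the others. The *$k$-profile* of a design is the distribution of the type of $k$ blocks taken from random distinct positions.

Designs with equal $m$-profiles have equal risks. For any other pair $\mathfrak D,\mathfrak D'$, the *order* is the least $t$ for which the $t$-profiles differ. Thus $2\le t\le m$. Under a polynomial loss of degree less than $t$ the two risks are equal, since every term of the expanded loss involves fewer than $t$ blocks.

Let $w_k$ be the $k$-profile of $\mathfrak D'$ minus that of $\mathfrak D$. For a kernel $F$ define
$$M_k(F)=(\mathbb E_{\mathfrak D'}-\mathbb E_{\mathfrak D})\,e_k\big(F(Z_{L_1}),\dots,F(Z_{L_m})\big)=\binom mk\sum_Hw_k(H)\,\mathbb E\prod_{L\in H}F(Z_L),$$
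where $H$ runs over one representative of each type. Part (i) below is the familiar linear independence of homomorphism densities, cf. (Lovász 2012).

**Lemma 1.** *(i) If $M_k(F)=0$ for all kernels, then $w_k=0$. (ii) If $M_k(F)=0$ for all kernels of mean zero, then $w_k(H)=0$ for every $H$ with no isolated block.*

*Proof.* (i) Let a data point equal $a\in[N]$ with probability $\pi_a>0$, where $\sum_a\pi_a<1$, and a dummy value otherwise. Let $F=x_A$ when its arguments form a $b$-subset $A$ of $[N]$, and $F=0$ otherwise. Write $V(H)$ for the union of the blocks of $H$. Then $\mathbb E\prod_{L\in H}F(Z_L)$ equals
$$P_H(\pi,x)=\sum_\tau\prod_{v\in V(H)}\pi_{\tau(v)}\prod_{L\in H}x_{\tau(L)},$$
summed over the maps $\tau:V(H)\to[N]$ that are injective on each block. The monomial $\prod_{v\in V(H)}\pi_v\prod_{L\in H}x_L$ occurs in $P_{H'}$ exactly when $H'$ has the type of $H$. So the $P_H$ are linearly independent. Since $(\pi,x)$ ranges over an open set, (i) follows.

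(ii) Let $\bar x$ be the mean of this kernel. Add $b$ new data values, each with a small probability $\rho$ taken from the dummy. Set $F=-\bar x/(b!\rho^b)$ when its arguments are exactly the $b$ new values, and $F=0$ on all other inputs containing a new value. Now $F$ has mean zero.

The expectation factors over the connected components of $H$. In a nonzero term, a component receives only old values or only new values. A component $C$ with $j$ blocks on $v$ points therefore contributes
$$P_C(\pi,x)+n_C(-\bar x/b!)^j\rho^{\,v-jb},$$
where $n_C$ counts the assignments of new values that are bijective on each block. For $j=1$ this is zero. For $j\ge2$ we have $v<jb$. Hence $M_k(F)/\binom mk$ is a polynomial in $1/\rho$, with constant term $\sum w_k(H)P_H$ summed over the types with no isolated block. This polynomial vanishes for all small $\rho$, and linear independence finishes the proof. □

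### Two designs

Both constructions are analyzed through exponential moments. Let $t$ be even and $\ell^{(t)}(y)=\int e^{\theta y}\mu(d\theta)$. By Taylor's formula at $y_0\in I$, $\ell$ is a polynomial of degree less than $t$ plus the $\mu$-integral of the nonnegative functions
$$\frac1{(t-1)!}\int_{y_0}^y(y-z)^{t-1}e^{\theta z}\,dz .$$
For $\theta\ne0$, such a function is $\theta^{-t}e^{\theta y}$ plus a polynomial of degree less than $t$. So if two designs have equal risks under all these polynomials, then
$$R_\ell(\mathfrak D')-R_\ell(\mathfrak D)=\int\Delta(\theta)\,\mu(d\theta),\qquad\Delta(\theta)=\theta^{-t}(\mathbb E_{\mathfrak D'}-\mathbb E_{\mathfrak D})\,e^{\theta\bar\varphi},\tag{1}$$
with $\Delta(0)$ defined by continuity.

**Algorithm 1** Separating design

> **Input:** $N,m,b$ and an integer $2\le k\le m$.
> Draw $L_1,\dots,L_m$ as in bagging.
> Let $W$ be the set of indices in none of $L_{k+1},\dots,L_m$.
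> **if** $|L_i\cap W|\le|W|/k$ for all $i\le k$ **then** replace these $k$ intersections by disjoint subsets of $W$ of the same sizes.
> **Output:** the resulting $m$ blocks.

For $k=m$ and $mb\le N$ this is ideal-bagging.

**Lemma 2.** *If $\ell''$ is a Laplace transform, the separating design is no worse than bagging.*

*Proof.* All designs give $\bar\varphi$ the same mean. By (1) it suffices to compare $\mathbb E\prod_iF(Z_{L_i})$ for the positive kernel $F=\mathbb E_\omega e^{\theta\varphi/m}$. Condition on $L_{k+1},\dots,L_m$ and on the data outside $W$. This fixes the last $m-k$ factors.

Let $U$ be the average of $F(Z_L)\mathbf 1\{|L\cap W|\le|W|/k\}$ over all blocks $L$. Under bagging, the event tested by the algorithm contributes $\mathbb E[U^k]$ to the expected product of the first $k$ factors. After the replacement, given the blocks, these factors are independent and have unchanged means. The contribution becomes $(\mathbb EU)^k\le\mathbb E[U^k]$. Outside the event nothing changes. □

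**The alternating designs** Fix $1\le t\le m$, a set $A$ of size $b-1$, distinct indices $u,v\notin A$, and a block $B$. Consider the $2^t$ tuples whose first $t$ blocks are each $A\cup\{u\}$ or $A\cup\{v\}$ and whose other blocks equal $B$. Bagging gives each of them probability $\kappa=\binom Nb^{-m}$. Change this to $\kappa(1\mp(-1)^j)$, where $j$ of the first $t$ blocks equal $A\cup\{v\}$. The total mass is preserved, so this defines two designs $\mathfrak A^\pm$.

Let $Q_u,Q_v,Q_B$ be the laws, given the pool, of the outputs on $A\cup\{u\}$, $A\cup\{v\}$ and $B$. For any bounded function $\Phi$ of the $m$ outputs,
$$(\mathbb E_{\mathfrak B}-\mathbb E_{\mathfrak A^\pm})\Phi=\pm\kappa\,\mathbb E\int\Phi\;d\big[(Q_u-Q_v)^{\otimes t}\otimes Q_B^{\otimes(m-t)}\big].\tag{2}$$
This vanishes if $\Phi$ does not depend on one of the first $t$ outputs. These designs differ very little from bagging, and we use them only to show that our conditions are exact.

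### Even powers of derivatives

For $t=2$ the next lemma is essentially the classical description of exponentially convex functions, cf. (Widder 1941). Ghasemi, Marshall, and Wagner (2011) treat higher even powers when moments grow at most exponentially. We claim no novelty for this tool, but prove the form that we need.

**Lemma 3.** *Let $t\ge2$ be even and let $\ell$ be continuous on $I$. Suppose that $(\partial\,p(\partial))^t\ell\ge0$, in the sense of distributions, for every real polynomial $p$. Then $\ell$ is smooth and $\ell^{(t)}$ is a Laplace transform.*

*Proof. Step 1: analyticity.* For each $n\ge1$, $\partial^{tn}\ell$ is nonnegative and hence a measure. So $\ell$ is smooth, and $g=\ell^{(t)}$ satisfies $p(\partial)^tg\ge0$ for all $p$.

Fix a compact interval $J\subset I$. Take smooth $\chi_n\ge0$, equal to $1$ on $J$ and supported in a fixed compact subset of $I$, with $|\chi_n^{(n)}|\le(Cn)^n$. These are obtained by convolving a fixed cutoff with $n$ uniform densities of width $O(1/n)$. If $f=(\partial-c)^tg$ and $t$ divides $n$, then $f^{(n)}\ge0$, so
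$$\int_J|f^{(n)}|\le\int\chi_nf^{(n)}=\int\chi_n^{(n)}f=O\big((Cn)^n\big).$$
The polynomials $(\theta-c)^t$, $c=0,\dots,t$, span all polynomials of degree at most $t$. Hence $\int_J|g^{(n)}|\le C_1^{n+1}n!$ for every $n$. Since $\sup_J|g^{(n)}|\le|J|^{-1}\int_J|g^{(n)}|+\int_J|g^{(n+1)}|$, the function $g$ is real analytic.

*Step 2: from $t$-th powers to squares.* Translate so that $0\in I$, and let the Taylor series of $g$ converge for $|z|<R$. Let $\mathcal K$ be the set of real power series $h$ that converge in this disc and satisfy $p(\partial)^th(0)\ge0$ for all real $p$. Fix $0<a<R/t$. For $h\in\mathcal K$ and real $u$, define near $z=0$
$$T_uh(z)=2^{-t}\sum_{|j|\le t/2}\binom t{t/2+j}e^{-iju}h(z+ija)=\cos^t\!\Big(\frac{a\partial-u}2\Big)h(z).$$

We claim that $T_uh\in\mathcal K$. Replacing the cosine by its Taylor polynomials in $\partial$ and passing to the limit gives $p(\partial)^tT_uh(0)\ge0$. The limit is justified because the coefficients of their $t$-th powers are dominated by those of $e^{ta\partial/2}$, and $ta/2<R$. The average of $T_uh$ over any $t+1$ equally spaced angles is $2^{-t}\binom t{t/2}h$. Therefore
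$$0\le p(\partial)^tT_uh(0)\le(t+1)\,p(\partial)^th(0).$$
Take $p=\theta^n(\theta-c)$ for $c=0,\dots,t$. It follows that the derivatives of $T_uh$ at $0$ of orders $tn,\dots,tn+t$ are bounded in absolute value by a constant times the largest such derivative of $h$. So $T_uh$ also converges for $|z|<R$, proving the claim.

By discrete Fourier inversion, $h(z\pm ia)$ are linear combinations of the $T_uh$. Thus $Sh(z)=h(z+ia)$, continued to the disc, defines an operator on the complex span of $\mathcal K$. By the identity theorem, $S$ is invertible and $S^jh(z)=h(z+ija)$ near $0$ whenever $|j|a<R$. So $T_u$ is a Laurent polynomial in $S$, and with $2s=tn$,
$$0\le T_u^ng(0)=4^{-s}\sum_{|j|\le s}\binom{2s}{s+j}e^{-iju}S^jg(0).$$
Multiply by $p(a^{-1}\sin u)^2=\sum_j\beta_je^{iju}$, average over $u$, divide by $4^{-s}\binom{2s}s$, and let $n\to\infty$. This gives $\sum_j\beta_jS^jg(0)\ge0$. For small $a$ the sum is $\sum_j\beta_jg(ija)$, a finite difference that tends to $p(\partial)^2g(0)$ as $a\to0$. Hence $p(\partial)^2g(0)\ge0$ for all real $p$.

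*Step 3: the measure.* By Hamburger's theorem, a linear functional on real polynomials in one variable that is nonnegative on squares is given by a nonnegative measure. Thus $g^{(n)}(0)=\int\theta^n\mu(d\theta)$. Summing the even moments shows that $\int\cosh(\theta y)\,d\mu<\infty$ near $0$, so $g(y)=\int e^{\theta y}d\mu$ there. A finite endpoint of the interval of convergence of such an integral is a singularity (Widder 1941, Chapter II). Since $g$ is analytic on $I$, the formula holds throughout $I$. □

## When bagging can be beaten

### Dominance $\Longrightarrow$ an even derivative is a Laplace transform

The idea is to let the data perturb the law of the learner's output very slightly. The leading term of the difference in risk then splits into one factor that depends only on the designs and the kernel, and another that depends on the loss.

**Lemma 4.** *Let $\mathfrak D$ be no worse than $\mathfrak D'$ under $\ell$, and let the pair have order $t$. Then either $\ell$ is a polynomial of degree less than $t$, or all of the following hold: $t$ is even, the nonzero values of $M_t$ have a common sign $\epsilon$, and $\epsilon\ell^{(t)}$ is a nonzero Laplace transform.*

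*Proof.* Take a kernel with $|F|\le1$, a point $y\in I$, and a finitely supported signed measure $\nu\neq0$ of total mass zero with $y+m\cdot\operatorname{supp}\nu\subset I$. For $0<\eta\le\rho\le1/\|\nu\|$, where $\|\nu\|$ is the total mass of $|\nu|$, put
$$P=(1-\rho\|\nu\|)\delta_0+\rho|\nu|.$$
Let the learner output $y+mX$, where $X$ is drawn from the probability measure $P+\eta F(Z_L)\nu$. Then $\bar\varphi=y+\sum_iX_i$, and the $X_i$ are independent given the pool and the blocks. Expanding their convolution gives
$$0\le R_\ell(\mathfrak D')-R_\ell(\mathfrak D)=\sum_{k=t}^m\eta^kM_k(F)\int\ell(y+z)\,\big(\nu^{*k}*P^{*(m-k)}\big)(dz).$$
Divide by $\eta^t$, let $\eta\to0$, and then let $\rho\to0$:
$$M_t(F)\int\ell(y+z)\,\nu^{*t}(dz)\ge0 .$$
Now take $\nu=d_h*p(d_h)$, where $d_h=(\delta_h-\delta_0)/h$ and powers are convolutions. As $h\to0$ we obtain
$$M_t(F)\,(\partial\,p(\partial))^t\ell\ge0$$
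in the sense of distributions.

By Lemma 1(i), $M_t$ is not identically zero. If $t$ is odd, the choices $p=\pm1$ force $\partial^t\ell=0$. The same conclusion follows if $M_t$ takes both signs. Otherwise Lemma 3 applies to $\epsilon\ell$. □

**Theorem 1 (formally stated).** *Let $\ell$ be continuous on an open interval.*

*(a) Some design beats bagging if and only if $\ell$ is smooth and $\ell^{(t)}$ or $-\ell^{(t)}$ is a nonzero Laplace transform for some even $t$ with $2\le t\le m$. If this condition fails, no design beats any other.*

*(b) If a design with smaller expected average intersection size than bagging beats bagging, then $\ell''$ is a nonzero Laplace transform. When $mb\le N$, ideal-bagging beats bagging for exactly these losses.*

*Proof.* (a) If one design beats another, their profiles differ, and $\ell$ is not a polynomial of degree below their order. Lemma 4 gives the condition.

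Conversely, suppose that $\pm\ell^{(t)}$ is a nonzero Laplace transform, and use $\mathfrak A^\pm$ with any $B$. By (2), it has the same risk as bagging under polynomials of degree less than $t$. Put $\hat Q(\theta)=\int e^{\theta x/m}Q(dx)$. Equations (1) and (2) give
$$R_\ell(\mathfrak B)-R_\ell(\mathfrak A^\pm)=\kappa\int\mathbb E\left[\Big(\frac{\hat Q_u(\theta)-\hat Q_v(\theta)}\theta\Big)^t\hat Q_B(\theta)^{m-t}\right]\mu(d\theta)\ge0 .$$
For strictness, use the *counting learner*: the data are fair bits and the output is a nonconstant affine function of their sum. When $Z_u\ne Z_v$, the bracket is positive for every $\theta$, including the limit $\theta=0$.

(b) Different expected intersection sizes imply that the order is $2$. If $F$ is the sum of fair $\pm1$ data, then $\mathbb E[F(Z_L)F(Z_{L'})]=|L\cap L'|$, so $M_2(F)>0$. Lemma 4 applies with $\epsilon=1$.

For these losses, ideal-bagging is no worse than bagging by Lemma 2. For the counting learner and $\theta\ne0$, the variable $U$ in that proof is nonconstant, so $\Delta(\theta)>0$. Also $\Delta(0)$ is half the difference of the variances, which is positive. By (1) the improvement is strict. □

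On $I=\mathbb R$, a measure with mass away from $0$ forces exponential growth in some direction. So a loss of at most polynomial growth satisfies the condition in (a) only if it is a polynomial. This excludes the Huber, hinge and logistic losses of an averaged score, and $|y|^p$ for every $p>0$ that is not an even integer. The exponential loss satisfies the condition in (b). So does the log loss $-\ln y$ of an averaged probability $y\in(0,1)$, since $y^{-2}=\int_0^\infty\theta e^{-\theta y}d\theta$.

### Voting with $b\ge N/2$ $\Longrightarrow$ bagging is admissible

Here a learner outputs $+1$ when it is correct and $-1$ otherwise. The risk is the error probability of the majority, with ties broken by a fair coin. "No worse" and "beats" now refer to the learners with $\mathbb E\varphi>0$.

**Theorem 2 (formally stated).** *Let $m\ge3$. If $N\le2b$, no design beats any other. If $N>2b$, some design beats bagging. In either case, the error of a design that is no worse than bagging is within $me^{-(m-2)b^2/N}$ of that of bagging, for every learner.*

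*Proof.* Let $n$ be the largest odd number not exceeding $m$. On $\{-1,1\}^m$, with $\operatorname{sgn}0=0$, symmetry gives
$$\operatorname{sgn}\Big(\sum_ix_i\Big)=\sum_{k\text{ odd}}c_ke_k(x).$$
For odd $m$, $|c_m|=2^{1-m}\binom{m-1}{(m-1)/2}$ (O'Donnell 2014, Chapter 5). For even $m$, the left side is the average of the $m$ majorities that omit one coordinate. In both cases $c_n\ne0$. Also, the risk is the average, under the $n$-profile, of a number in $[0,1]$ determined by the type and the learner.

With $F=\mathbb E_\omega\varphi$, the risk of $\mathfrak D$ minus that of $\mathfrak D'$ is $\frac12\sum_kc_kM_k(F)$. Every kernel with $|F|\le1$ arises from a learner. Suppose that $\mathfrak D$ is no worse than $\mathfrak D'$, and let $F$ have mean zero. Apply the assumption to $\eta F+\zeta$ and let $\zeta\downarrow0$. For all small $\eta$ of either sign,
$$\sum_{k\text{ odd}}c_k\eta^kM_k(F)\le0.$$
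An odd polynomial with this property is zero, so $M_n(F)=0$. By Lemma 1(ii), the $n$-profiles agree on all types with no isolated block. They therefore give the same total mass to the remaining types.

If $N\le2b$, at most one type remains, namely a block together with $n-1$ copies of its complement when $N=2b$. So the profiles agree, and the risks are equal.

For general $N$, take $\mathfrak D'=\mathfrak B$. The common mass of the remaining types bounds the difference in risk, and it is at most
$$n(1-b/N)^{b(n-1)}\le me^{-(m-2)b^2/N}.$$

Finally, let $N>2b$. Use an alternating design with $t=n-1$ and with $B$ disjoint from $A\cup\{u,v\}$. Only monomials containing all of the first $t$ votes survive in (2). There are $m-t$ such monomials of odd degree, all of degree $n$. The change in the expected sign is therefore
$$\mp\kappa(m-t)c_n\;\mathbb E\big[(F(Z_{A\cup\{u\}})-F(Z_{A\cup\{v\}}))^t\big]\;\mathbb EF.$$
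Since $t$ is even and $\mathbb EF>0$, one of the two designs never increases the error. It strictly decreases the error when $F$ is the fraction of ones in a training set of fair bits. □

### Less square error $\Longrightarrow$ more absolute error

The learner below outputs a random sign on a rare event. This device comes from Example 4.2 of Goldstein, Rinott, and Scarsini (2011) and the discussion that follows it. We tune it to an arbitrary design.

**Theorem 3 (formally stated).** *Let $0<\gamma<1$. Suppose that, for some learner, bagging has positive mean square error and $\mathfrak D$ has at most $1-\gamma$ times that error. Then for every nonnegative, nonconstant, convex, Lipschitz loss $\ell$ on $\mathbb R$, there is a learner with three output values for which*
$$R_\ell(\mathfrak D)>(1+\gamma^2/4)\,R_\ell(\mathfrak B).$$

*Proof.* The Hoeffding (1948) decomposition writes
$$\mathbb E_\omega\varphi(Z_L,\omega)=\mathbb E\varphi+\sum_{\emptyset\ne T\subseteq L}f_{|T|}(Z_T),$$
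where the terms for distinct $T$ are centered and orthogonal. Let $\sigma_j^2=\mathbb Ef_j^2$, and let $C_j$ be the number of blocks containing a uniformly random $j$-subset of $[N]$. For target $y$,
$$m^2\,\mathbb E(\bar\varphi-y)^2=m^2(\mathbb E\varphi-y)^2+m\,\mathbb E\operatorname{Var}_\omega\varphi+\sum_{j=1}^b\binom Nj\sigma_j^2\,\mathbb EC_j^2 .$$
The first two terms are nonnegative and do not depend on the design. So for some $j$, writing $C=C_j$,
$$\mathbb E_{\mathfrak D}C^2\le(1-\gamma)\,\mathbb E_{\mathfrak B}C^2.\tag{3}$$

Under every design $C$ has mean $\lambda=m\binom bj/\binom Nj$, and under bagging it is binomial. Since $\mathbb E_{\mathfrak D}C^2\ge\lambda$ and $\mathbb E_{\mathfrak B}C^2\le\lambda+\lambda^2$, inequality (3) gives $\gamma\le\lambda$. Put $\alpha=\gamma/\lambda\le1$.

Let $\psi(n)$ be the expected absolute value of a sum of $n$ fair signs. Then
$$n-\binom n2\le\psi(n)\le n-\binom n2+\frac32\binom n3.$$
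For $n\le3$ this follows from the values $0,1,1,\frac32$. For $n\ge4$ the left side is negative and the right side is at least $n$.

Let $X$ be $\mathrm{Bin}(C,\alpha)$ given $C$, so that $\mathbb E\binom Xk=\alpha^k\,\mathbb E\binom Ck$. Using (3), $\mathbb E_{\mathfrak B}C^2\ge\lambda^2$ and $\mathbb E_{\mathfrak B}\binom C3<\lambda^3/6$, we get
$$\mathbb E_{\mathfrak D}\psi(X)-\mathbb E_{\mathfrak B}\psi(X)>\frac{\gamma\alpha^2\lambda^2}2-\frac{\alpha^3\lambda^3}4=\frac{\gamma^3}4.$$
Also $0<\mathbb E_{\mathfrak B}\psi(X)\le\alpha\lambda=\gamma$. The ratio of the two expectations thus exceeds $1+\gamma^2/4$.

Now let each data point be *marked* with probability $\rho$. If its training set has at least $j$ marked points, the learner outputs $K$ or $-K$ with probability $\alpha/2$ each. In all other cases it outputs $0$. Conditioning on the number of marked points in the pool gives
$$\mathbb E|\bar\varphi|=\frac Km\binom Nj\rho^j\big(\mathbb E\psi(X)+O(\rho)\big).$$
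A small $\rho$ proves the claim for absolute loss.

For general $\ell$, fix this $\rho$ and let $K\to\infty$. The limits $a_\pm=\lim\ell(\pm K)/K$ are finite, nonnegative and not both zero. Since $\bar\varphi$ is symmetric, $R_\ell/K$ tends to $\frac12(a_++a_-)\,\mathbb E|\bar\varphi/K|$. A large $K$ gives the claim. □

### Balance $\Longrightarrow$ only quadratic loss on the line

**Theorem 4 (formally stated).** *Let $\mathfrak D$ be balanced with $r\ge2$. Let $q$ be a prime divisor of $r$, and suppose that $q^{dm}\le\binom Nb$ for an integer $d\ge1$.*

*(a) For each of the losses $e^y$ on $\mathbb R$ and $-\ln y$ on $(0,1)$, some deterministic learner has $R_\ell(\mathfrak D)>\frac12q^dR_\ell(\mathfrak B)$.*

*(b) If $\mathfrak D$ is no worse than bagging under a continuous loss $\ell$ on $\mathbb R$, then $\ell$ is a polynomial of degree at most $2$.*

*Proof.* (a) Let the data be uniform in $\mathbb F_q^d$, and let $G$ be the event that every training set sums to zero. Under $\mathfrak D$ the $m$ sums add up to $r\sum_vZ_v=0$. So the incidence matrix has rank at most $m-1$ over $\mathbb F_q$, and $\mathbb P_{\mathfrak D}(G)\ge q^{-d(m-1)}$.

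For fixed blocks, $q^{dm}\,\mathbb P(G)$ is the number of $\xi\in(\mathbb F_q^d)^m$ with $\sum_{i:v\in L_i}\xi_i=0$ for every $v$. If $\xi_i\ne0$, then given the other blocks at most one $L_i$ satisfies these equations. Hence
$$\mathbb P_{\mathfrak B}(G)\le q^{-dm}\Big(1+(q^{dm}-1)\Big/\binom Nb\Big)<2q^{-dm}.$$

For exponential loss, output $0$ on a zero sum and $-K$ otherwise. The risk tends to $\mathbb P(G)$ as $K\to\infty$. For log loss, output $e^{-K}$ on a zero sum and $\frac12$ otherwise. The risk is $K\,\mathbb P(G)+O(1)$. In both cases a large $K$ suffices.

(b) The total intersection size is $\sum_v\binom{r_v}2$, where $v$ lies in $r_v$ blocks. As in Lemma 1 of PXC, strict convexity makes its expectation smaller under $\mathfrak D$ than under bagging. As in Theorem 1(b), Lemma 4 then shows that $g=\ell''$ is a Laplace transform, possibly zero.

Suppose that its measure has mass away from $0$. After a reflection, it has mass on $(0,\infty)$. Then $h=\ln g$ is smooth and convex, and $h'>0$ on some ray $[y_0,\infty)$. Take $K$ from the exponential-loss example in (a), and define
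$$a_n=1/h'(y_n),\qquad y_{n+1}=y_n+Ka_n.$$
The $a_n$ are nonincreasing, and $\limsup a_{n+1}/a_n=1$. Otherwise $y_n$ would converge to a finite limit while $h'(y_n)\to\infty$.

Along a subsequence, therefore, $a_nh'\to1$ uniformly on $[y_n,y_{n+1}]$. Hence $g(y_n+a_nz)/g(y_n)\to e^z$ uniformly on $[0,K]$. Integrating twice,
$$\frac{\ell(y_n+a_nz)-\ell(y_n)-a_nz\,\ell'(y_n)}{a_n^2\,g(y_n)}\longrightarrow e^z-1-z$$
uniformly on $[0,K]$. Affine losses have equal risks, and $y_n+a_n\varphi$ is a learner whenever $\varphi$ is. So $\mathfrak D$ is no worse than bagging under $e^z$ for learners with values in $[0,K]$. The learner of (a), shifted by $K$, contradicts this. □

### Restricting the learners

**The covariance assumption** By the Hoeffding decomposition, two predictors whose blocks share $k$ points have covariance $\sum_j\binom kj\sigma_j^2$. This is always nondecreasing in $k$, and it is strictly increasing if $\sigma_1>0$. To ensure $\sigma_1>0$, attach an independent fair bit to every point. With a tiny probability, switch to an output whose conditional mean is a nonconstant affine function of the sum of these bits. This changes risks arbitrarily little. Imposing the covariance assumption of PXC therefore does not change which designs beat which.

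**Deterministic learners** Suppose that two designs never repeat a block. Attach to every point an independent uniform tag in $[K]$, and draw a table of independent seeds indexed by multisets of $b$ tags. For a fixed table, a learner that looks up its seed is deterministic. When all $N$ tags differ, distinct blocks read independent seeds.

Averaging over the table and letting $K\to\infty$ shows that being no worse for deterministic learners implies being no worse for all learners. For voting, note also that the learner's mean given the table has variance tending to zero, so it is positive with probability tending to one. Thus the statements "no design beats any other" in Theorems 1 and 2 also hold for deterministic learners, among designs with no repeated blocks.

The restriction on repeats is needed for Theorem 1. For deterministic learners, drawing blocks without repetition is no worse than bagging under every convex loss (Hoeffding 1963, Theorem 4). That modification matters only with probability at most $\binom m2/\binom Nb$.

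## Numerical examples

These figures are calculated from the proofs. We ran no experiments.

Let $N=mb$, and take the learner of Theorem 3 with $j=\alpha=1$ and $\rho\to0$. The absolute error of ideal-bagging, divided by that of bagging, tends to $1/\mathbb E\psi(\mathrm{Bin}(m,1/m))$. This is $4/3$ for $m=2$ and $18/13$ for $m=3$. Even fully independent training sets can be substantially worse than overlapping ones.

PXC use $m=30$ and $b=N/2$, so $r=15$ and we may take $q=3$. Theorem 4 then applies to every even $N\ge52$. For $N=1000$ we may take $d=20$. Every balanced design then has more than $10^9$ times the log loss of bagging for some learner.

## Conclusions and future work

In the model studied here, we have identified the continuous losses, and the voting regimes, in which bagging admits a universal improvement. Our negative results use adversarial learners. They leave open the possibility that designs help on natural data, but show that for voting with $b\ge N/2$, or under absolute loss, a proof needs assumptions beyond monotone covariance.

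Two quantitative questions remain. We do not know whether $\gamma^2$ is the right order in Theorem 3. We also do not know how large a universal improvement under log loss can be when $mb$ is much larger than $N$, where Algorithm 1 changes little.

## References

Blom, G. 1976. Some properties of incomplete U-statistics. *Biometrika* 63(3):573–580.

Breiman, L. 1996. Bagging predictors. *Machine Learning* 24(2):123–140.

Ghasemi, M.; Marshall, M.; and Wagner, S. 2011. Closure of the cone of sums of 2d-powers in certain weighted $\ell_1$-seminorm topologies. arXiv:1109.0048.

Goldstein, L.; Rinott, Y.; and Scarsini, M. 2011. Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators. *Bernoulli* 17(2):592–608.

Hoeffding, W. 1948. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3):293–325.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

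Lee, A. J. 1982. On incomplete U-statistics having minimum variance. *Australian Journal of Statistics* 24(3):275–282.

Lovász, L. 2012. *Large Networks and Graph Limits*. American Mathematical Society.

Miglioli, C., and Awan, J. 2025. Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Papakonstantinou, P. A.; Xu, J.; and Cao, Z. 2014. Bagging by design (on the suboptimality of bagging). In *AAAI*.

Widder, D. V. 1941. *The Laplace Transform*. Princeton University Press.
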